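# Laguerre Deconvolution with Arbitrary Nonnegative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of the density $f$ of a nonnegative variable $X$ from $n$ copies of $Z=X+Y$ and a separate sample of $n_0$ copies of the nonnegative noise $Y$. The Laguerre matrix of this problem is invertible for every noise, since its diagonal equals $\mathbb Ee^{-Y}$. We ask what can be guaranteed from this number alone. Over all laws with $\mathbb Ee^{-Y}\ge e^{-\lambda}$, inverting the matrix of order $m$ can amplify errors exponentially in $m$. We define a penalized inversion whose worst amplification is exactly $\exp\{(\pi+o(1))\sqrt{2\lambda m}\}$. With $N=n\wedge n_0$, we deduce that the minimax risk over all these noises is of order $(\log N)^{-2s}$ on Laguerre–Sobolev balls, as for Cauchy errors. It is $N^{-1}\exp\{\Theta(\sqrt{\log N})\}$ when the coefficients of $f$ decrease geometrically. One data-driven estimator attains both rates. No condition is placed on the characteristic function of the noise.

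**Keywords:** deconvolution, unknown noise, Laguerre basis, Toeplitz matrix, outer function, minimax lower bound, oracle inequality.

**Mathematics Subject Classification:** primary 62G07; secondary 62C20, 47B35.

## 1. INTRODUCTION

Suppose that $Z_i=X_i+Y_i$ is observed for $i=1,\dots,n$. The $X_i$ are i.i.d. with density $f$, the $Y_i$ are i.i.d. with law $g$, the two sequences are independent, and all variables are nonnegative. The law $g$ is unknown, but a separate sample $Y_1',\dots,Y'_{n_0}$ is drawn from it. We want to know how well $f$ can be estimated when nothing is assumed about the shape of $g$.

On the real line a characteristic function can vanish on an interval, and then $f$ is not identifiable. Rates are therefore usually proved under a lower bound on its modulus: see Fan [7] for known noise, and Neumann [15] and Johannes [10] for estimated noise. Periodically arranged zeros are treated by Hall and Meister [9], Delaigle and Meister [6], and Belomestny and Goldenshluger [2]. Two works are closer to our question. Trong et al. [18] obtain logarithmic bounds for a known noise by measuring the set where its characteristic function is small. Meister [14] controls this function only near the origin, assumes that $f$ has compact support, and obtains the rate $(\log\log n/\log n)^{2s}$ for smoothness $s$.

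For nonnegative variables, the Laguerre basis turns convolution into a triangular Toeplitz matrix $\mathbf G_m$. This is used by Comte et al. [4] and Vareschi [20] in regression, by Mabon [11] for densities with known noise, and by Comte and Mabon [5] in the present model. It is observed in [5] that $\mathbf G_m$ and its empirical version are always invertible. The risk bounds there involve $\|\mathbf G_m^{-1}\|_{\rm op}$, and they are turned into rates when $g$ is smooth, vanishes to finite order at $0$, and has a Laplace transform without zeros in the right half-plane.

We keep only a lower bound $e^{-\lambda}$ on the diagonal of $\mathbf G_m$. The noise may be discrete, singular, supersmooth or without moments, and its transform may have zeros of any kind. To our knowledge, the minimax problem over this class has not been considered. We show that exact inversion cannot achieve better than $(\log n_0)^{-s}$ on Laguerre–Sobolev balls, even for one fixed mixture of two Gamma noises. The optimal rate is $(\log N)^{-2s}$, with $N=n\wedge n_0$. For very smooth densities, such as mixtures of Gamma densities with integer shapes, the risk is $N^{-1+o(1)}$ whatever the noise.

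These results come from a stability inequality for convolution on the half-line, for which we find the exact constant. The upper bound uses an auxiliary outer function, a device from the Carleman–Goluzin–Krylov recovery formula (see Patil [16]). The inequality applies directly to the empirical noise law, so no perturbation theory of random matrices is needed. For the lower bound we build an extremal noise and an extremal signal from Coulomb wave functions.

Section 2 defines the estimator. Section 3 contains the stability theorem, the minimax rates and a comparison with exact inversion. Section 4 deals with the choice of the dimension, and Section 5 lists what remains open. The proofs are in Section 6, and the classical results they use are stated in Section 7.

## 2. ESTIMATION PROCEDURE

### 2.1. Model, Assumptions and Notation

We observe the independent samples $(Z_i)_{i\le n}$ and $(Y_i')_{i\le n_0}$ described above, and set $N=n\wedge n_0\ge2$. Limits are taken as $N\to\infty$, with no relation between $n$ and $n_0$. We assume that $f\in\mathbb L^2(\mathbb R^+)$ and write $h=f\star g$ for the density of $Z_1$. A law is identified with its density when it has one. For $\lambda>0$, let
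$$\mathcal G(\lambda)=\Big\{g\text{ probability law on }\mathbb R^+:\ \int e^{-y}g(dy)\ge e^{-\lambda}\Big\}.$$
Every law on $\mathbb R^+$ belongs to some $\mathcal G(\lambda)$. By Jensen's inequality, $\mathcal G(\lambda)$ contains all laws with mean at most $\lambda$.

The Laplace transform is denoted by $\mathcal L$. We write $\|\cdot\|$ for the $\mathbb L^2$ norm, the Euclidean norm, and the Hardy norm $\|\sum c_kz^k\|^2=\sum|c_k|^2$. The last is also the quadratic mean on the unit circle. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2. Laguerre Basis and Spaces

With $L_k$ the Laguerre polynomials, the functions $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, and $|\varphi_k|\le\sqrt2$. For $\psi\in\mathbb L^2(\mathbb R^+)$, put $a_k(\psi)=\langle\psi,\varphi_k\rangle$ and $\vec\psi_m=(a_k(\psi))_{k<m}$. Let $\psi_m$ be the projection of $\psi$ on $\mathcal S_m={\rm Span}(\varphi_0,\dots,\varphi_{m-1})$. The generating function of the $L_k$ gives, for $|z|<1$,
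$$A_\psi(z):=\sum_{k\ge0}a_k(\psi)z^k=\frac{\sqrt2}{1-z}\,\mathcal L\psi(\zeta),\qquad \zeta=\frac{1+z}{1-z}.\tag{2.1}$$

For $s,\rho,L>0$ and $0<\alpha\le1$, we consider the classes of densities
$$W^s(L)=\Big\{f:\sum_{k\ge1}k^sa_k^2(f)\le L\Big\},\qquad E^{\alpha,\rho}(L)=\Big\{f:\sum_{k\ge1}e^{\rho k^\alpha}a_k^2(f)\le L\Big\}.$$
On these classes, $\|f-f_m\|^2$ is at most $Lm^{-s}$ and $Le^{-\rho m^\alpha}$ respectively. The first is the Laguerre–Sobolev ball used in [5], and corresponds to $s$ weighted derivatives. A finite mixture of Gamma densities with integer shapes lies in some $E^{1,\rho}(L)$, because $A_f$ is then rational with no pole in the closed disc.

### 2.3. The Convolution Matrix and Its Exact Inversion

The symbol of a law $g$ is
$$\gamma_g(z)=\mathcal Lg(\zeta)=\sum_{k\ge0}c_kz^k,\qquad c_k=2^{-1/2}\int(\varphi_k-\varphi_{k-1})\,dg,\quad\varphi_{-1}=0.$$
It satisfies
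$$|\gamma_g|\le1,\qquad\gamma_g(0)=\int e^{-y}g(dy),\qquad A_{g\star\psi}=\gamma_gA_\psi.\tag{2.2}$$
Let $\mathbf G_m=\mathbf G_m(g)$ be the lower triangular $m\times m$ matrix with entries $c_{k-j}$, $j\le k$. By (2.2), $\mathbf G_m\vec\psi_m$ lists the first $m$ coefficients of $g\star\psi$.

Let $\hat g$ be the empirical law of the $Y_i'$. Put $\widehat{\mathbf G}_m=\mathbf G_m(\hat g)$ and $\hat h_m=(n^{-1}\sum_i\varphi_k(Z_i))_{k<m}$. The estimator $\tilde f_m\in\mathcal S_m$ of [5] has coefficient vector
$$\widehat{\mathbf G}_m^{-1}\hat h_m\ \mathbf 1\big\{\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}^2\le n_0/(m\log m)\big\}.\tag{2.3}$$

### 2.4. Projection Estimator of the Density When $g$ Is Arbitrary

To estimate $m$ coefficients we use $M=m^2$ equations, and we penalize the additional unknowns. In $\mathbb R^M$, let $\mathbf P$ be the projection on the first $m$ coordinates and $\mathbf Q=\mathbf I-\mathbf P$. Define
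$$|x|_m^2=\|\mathbf Px\|^2+\frac1m\|\mathbf Qx\|^2,\qquad \Delta_m(g)=\max_{x\ne0}\frac{\|\mathbf Px\|^2-m^{-1}\|\mathbf Qx\|^2}{|\mathbf G_Mx|_m^2}.\tag{2.4}$$
This generalized eigenvalue will replace $\|\mathbf G_m^{-1}\|_{\rm op}^2$. Since $\mathbf G_M$ is triangular,
$$0<\Delta_m(g)\le\|\mathbf G_m^{-1}\|^2_{\rm op}.\tag{2.5}$$
Taking $x=\vec\psi_M$ in (2.4) shows that, for all $\psi\in\mathbb L^2(\mathbb R^+)$,
$$\|\psi_m\|^2\le\frac1m\|\psi-\psi_m\|^2+\Delta_m(g)\|g\star\psi\|^2.\tag{2.6}$$

Let $\widehat\Delta_m=\Delta_m(\hat g)$, and let $\hat x$ minimize over $\mathbb R^M$ the strictly convex quadratic contrast
$$\Gamma_m(x)=\widehat\Delta_m\,|\widehat{\mathbf G}_Mx-\hat h_M|_m^2+\frac1m\|\mathbf Qx\|^2.$$
Our estimator is
$$\hat f_m=\sum_{k<m}\hat a_k\varphi_k,\qquad \hat a_k=(-\sqrt2)\vee(\hat x_k\wedge\sqrt2).\tag{2.7}$$
It does not depend on $\lambda$.

## 3. STUDY OF THE $\mathbb L^2$ RISK

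### 3.1. Upper Bounds on the MISE

We first determine how large $\Delta_m$ can be. Let $\Delta_m^*(\lambda)=\sup_{g\in\mathcal G(\lambda)}\Delta_m(g)$.

**Theorem 3.1.** *For every $\lambda>0$,*
$$\log\Delta_m^*(\lambda)\sim\pi\sqrt{2\lambda m}\qquad(m\to\infty).$$

Convolution on the half-line has no zero divisors. Theorem 3.1 yields a sharp quantitative form of this fact.

**Corollary 3.2.** *For $s,\lambda>0$, as $t\to\infty$,*
$$\sup\Big\{\|\psi\|^2:\ g\in\mathcal G(\lambda),\ \sum_kk^sa_k^2(\psi)\le1,\ \|g\star\psi\|\le e^{-t}\Big\}\sim\Big(\frac{\pi^2\lambda}{2t^2}\Big)^s.$$

To state the risk bound, put
$$\varepsilon_N^2=\frac{32\log N}N,\qquad\overline\Delta_m=\sup\big\{\Delta_m(g'):\|\gamma_{g'}-\gamma_g\|\le\varepsilon_N\big\},\qquad{\rm pen}(m)=2m\overline\Delta_m\varepsilon_N^2,$$
where $g'$ ranges over probability laws on $\mathbb R^+$.

**Proposition 3.3.** *For every density $f\in\mathbb L^2(\mathbb R^+)$, every law $g$ on $\mathbb R^+$ and every $m\le N$,*
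$$\mathbb E\|\hat f_m-f\|^2\le\Big(1+\frac1m\Big)\|f-f_m\|^2+{\rm pen}(m)+\frac{24}N.\tag{3.1}$$
*Moreover:*

(i) *if $g\in\mathcal G(\lambda)$ and $e^{-\lambda'}\le e^{-\lambda}-\varepsilon_N$, then $\overline\Delta_m\le\Delta_m^*(\lambda')$;*

(ii) *if $4m\varepsilon_N^2\|\mathbf G_m^{-1}\|_{\rm op}^2\le1$, then $\overline\Delta_m\le4\|\mathbf G_m^{-1}\|^2_{\rm op}$.*

Part (i) gives uniformity in the noise. Part (ii) gives a variance term of order $m\|\mathbf G_m^{-1}\|_{\rm op}^2\log N/N$. When $n_0\le n$, this is the order of the penalty in [5, Theorem 4.1], so that guarantee is retained for well-conditioned noises.

### 3.2. Rates of Convergence and Lower Bounds

For a class $\mathcal F$ of densities, define
$$\mathcal R(\mathcal F,\lambda)=\inf_T\ \sup_{f\in\mathcal F}\ \sup_{g\in\mathcal G(\lambda)}\mathbb E\|T-f\|^2,$$
where $T$ ranges over all estimators based on the two samples. The next two theorems are our main statistical results.

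**Theorem 3.4.** *For all $s,L,\lambda>0$,*
$$(1+o(1))\,L\Big(\frac{\pi^2\lambda}{2\log^2N}\Big)^s\le\mathcal R(W^s(L),\lambda)\le(1+o(1))\,L\Big(\frac{2\pi^2\lambda}{\log^2N}\Big)^s.$$

**Theorem 3.5.** *Let $\mathcal R=\mathcal R(E^{\alpha,\rho}(L),\lambda)$. There are $c,C>0$, depending on $\alpha,\rho,L,\lambda$, such that for large $N$,*
$$e^{-C(\log N)^{2\alpha}}\le\mathcal R\le e^{-c(\log N)^{2\alpha}}\qquad\text{if }0<\alpha\le\tfrac12,$$
$$N^{-1}e^{c(\log N)^{1/(2\alpha)}}\le\mathcal R\le N^{-1}e^{C(\log N)^{1/(2\alpha)}}\qquad\text{if }\tfrac12\le\alpha\le1.$$

Thus polynomial rates are possible under arbitrary noise exactly when $\alpha\ge1/2$, and the rate is $N^{-1+o(1)}$ exactly when $\alpha>1/2$. In both theorems the upper bounds are obtained with (2.7). The lower bounds use only noises that have a density and mean at most $\lambda$.

The least favourable noises depend on $N$. However, a single known noise can be almost as bad.

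**Corollary 3.6.** *For every positive sequence $u_n\to0$, there is a noise density $g$ with mean at most $\lambda$ such that, even when $g$ is known,*
$$\limsup_{n\to\infty}\ \frac{(\log n)^{2s}}{u_n}\ \inf_T\sup_{f\in W^s(L)}\mathbb E\|T-f\|^2=\infty.$$

### 3.3. Comparison with Fourier Rates and with Exact Inversion

When $|\mathcal Lg(iu)|\asymp e^{-c|u|^\kappa}$, the Fourier rate for smoothness $s$ is $(\log n)^{-2s/\kappa}$, see [7]. The rate in Theorem 3.4 corresponds to $\kappa=1$, the Cauchy case. This agrees with the Paley–Wiener condition, under which $\log|\mathcal Lg(iu)|/(1+u^2)$ is integrable for every law on $\mathbb R^+$. That condition gives no pointwise lower bound, however, so the usual Fourier argument does not apply.

Exact inversion does not reach this rate.

**Proposition 3.7.** *Let $g$ be the mixture, with weights $1/65$ and $64/65$, of the Gamma densities with shapes $1$ and $4$ and common rate $4/\lambda$. Then $g\in\mathcal G(\lambda)$, $|\mathcal Lg(iu)|\asymp(1+|u|)^{-1}$, and $\|\mathbf G_m^{-1}\|_{\rm op}\ge ce^{cm}$.*

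*There is $C$ such that, for large $n_0$, every $n$, every $f$ and every data-driven $\tilde m$, the estimator (2.3) satisfies*
$$\mathbb E\|\tilde f_{\tilde m}-f\|^2\ge\tfrac12\|f-f_{m_0}\|^2,\qquad m_0=\lceil C\log n_0\rceil.\tag{3.2}$$
*In particular, its maximal risk over $W^s(L)$ is at least $c(\log n_0)^{-s}$.*

This noise violates the zero-free condition (C2) of [5]. Exponential growth of inverse Toeplitz sections in such cases is classical, see [3].

For example, if $f(x)=\theta e^{-\theta x}$, then $\|f-f_m\|^2=\frac\theta2\big(\frac{\theta-1}{\theta+1}\big)^{2m}$. The lower bound (3.2) is then of order $n_0^{-c(\theta)}$, with $c(\theta)\to0$ as $\theta\to\infty$. The estimator of the next section has risk at most $N^{-1+o(1)}$ for every $\theta$.

## 4. MODEL SELECTION AND ADAPTATION

We choose the dimension by a comparison rule of the type introduced by Goldenshluger and Lepski [8]. For $1\le m\le N$, put
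$$\hat v_m^2=2m\widehat\Delta_m\varepsilon_N^2,\qquad\widehat B(m)=\max_{m\le m'\le N}\big(\|\hat f_{m'}-\hat f_m\|-\hat v_{m'}\big)_+,$$
and let $\hat m$ be the smallest minimizer of $\widehat B(m)+\hat v_m$. The rule involves no unknown quantity.

**Theorem 4.1.** *For every density $f\in\mathbb L^2(\mathbb R^+)$ and every law $g$ on $\mathbb R^+$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le34\min_{m\le N}\big\{\|f-f_m\|^2+{\rm pen}(m)\big\}+\frac{24+3\|f\|^2}N.$$
*Consequently, $\hat f_{\hat m}$ attains the upper bounds of Theorems 3.4 and 3.5 up to a numerical factor, simultaneously for all $s,\alpha,\rho,L$ and $\lambda$.*

## 5. CONCLUDING REMARKS

For nonnegative variables, a bound on the scale of the noise is enough to make deconvolution uniformly solvable. The worst amplification in dimension $m$ is exponential in $\sqrt m$, and the two samples enter the rates only through the smaller size.

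The constants in Theorem 3.1 and Corollary 3.2 are exact. The constant in Theorem 3.4 is determined only within a factor $4^s$, and we have not identified the constants in Theorem 3.5. The gap in Theorem 3.4 arises because the upper bound uses the accuracy $N^{-1/2}$ of the empirical coefficients, while the lower bound uses laws at total variation distance about $N^{-1}$. Closing it calls for a version of Corollary 3.2 in Hellinger distance. We have not studied the numerical performance of the method.

## 6. PROOFS

### 6.1. Preliminary Results

#### 6.1.1. A stability inequality

**Lemma 6.1.** *Let $g\in\mathcal G(\lambda)$, $0<\epsilon\le1/2$, $m\ge4/\epsilon^3$ and $M=m^2$. Suppose that*
$$t\ge\frac{\pi\lambda}{2\epsilon}\qquad\text{and}\qquad2(1-3\epsilon^2)t^2\ge\pi^2\lambda m.$$
*Then, for all $x\in\mathbb R^M$,*
$$\|\mathbf Px\|^2\le e^{-2\epsilon^3t}\big(2\|x\|^2+e^{2t}\|\mathbf G_Mx\|^2\big).$$

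*Proof.* Write $\gamma=\gamma_g$, $X(z)=\sum_{k<M}x_kz^k$, $r_1=e^{-t/M}$ and $X_1(z)=X(r_1z)$. On the unit circle define
$$w(z)=\min\big\{1,\ t^{-1}\log(1/|\gamma(r_1z)|)\big\}\in[0,1].$$
By Theorem 7.1(a), the mean of $w$ is at most $\lambda/t$. Let $\Phi$ be the function given by Theorem 7.1(b) for the boundary data $t(1-w)$. On the circle, $|\Phi(z)|=\max\{1,e^t|\gamma(r_1z)|\}$.

The first $M$ Taylor coefficients of $\gamma X$ form the vector $\mathbf G_Mx$, and $\|\gamma X\|\le\|x\|$. Hence
$$\|(\gamma X)(r_1\cdot)\|^2\le\|\mathbf G_Mx\|^2+r_1^{2M}\|x\|^2.$$
Since $r_1^{2M}=e^{-2t}$, we obtain
$$\|\Phi X_1\|^2\le2\|x\|^2+e^{2t}\|\mathbf G_Mx\|^2.\tag{6.1}$$

We now bound $\Phi$ from below inside the disc. Put $\vartheta=\pi\lambda/(2t)\le\epsilon$ and $r=e^{-2\epsilon\vartheta}$, and let $|z|=r$. The Poisson kernel decreases with the angular distance to $z$. Among functions with values in $[0,1]$ and mean at most $\lambda/t$, the Poisson integral at $z$ is therefore largest for the indicator of the arc of half-length $2\vartheta$ centred at $z/r$. For this arc it equals $\frac2\pi\arctan\big(\frac{1+r}{1-r}\tan\vartheta\big)$. It follows that
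$$\log|\Phi(z)|\ge\frac{2t}\pi\arctan y,\qquad y=\tanh(\epsilon\vartheta)\cot\vartheta.$$
We have $\epsilon(1-\epsilon^4/3)(1-\epsilon^2/2)\le y\le\epsilon$, so that $\arctan y\ge y(1-\epsilon^2/3)\ge\epsilon(1-\epsilon^2)$.

Quadratic means of an analytic function increase with the radius. Therefore
$$\|\Phi X_1\|\ge e^{2t\epsilon(1-\epsilon^2)/\pi}(rr_1)^m\|\mathbf Px\|.\tag{6.2}$$
The assumptions give
$$m\log\frac1r=\frac{\epsilon\pi\lambda m}t\le\frac{2t}\pi\epsilon(1-3\epsilon^2),\qquad m\log\frac1{r_1}=\frac tm\le\frac{\epsilon^3t}4.$$
The factor in (6.2) is thus at least $\exp\{(4/\pi-1/4)\epsilon^3t\}\ge e^{\epsilon^3t}$. Together with (6.1), this proves the lemma. □

#### 6.1.2. An extremal pair

Let $y_b$, $b\in\mathbb R$, be the solution of
$$y''+(1-b/x)y=0,\qquad y(0)=0,\quad y'(0)=1,$$
described in Theorem 7.2. Multiplying the equation by $x$ and taking Laplace transforms gives $((1+p^2)\mathcal Ly_b)'=-b\,\mathcal Ly_b$. Since $p^2\mathcal Ly_b(p)\to1$ as $p\to+\infty$, we get, for ${\rm Re}\,p>0$,
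$$\mathcal Ly_b(p)=\frac{e^{b\arctan(1/p)}}{1+p^2}=(p+i)^{-1-ib/2}(p-i)^{-1+ib/2}.\tag{6.3}$$

**Lemma 6.2.** *Let $b>0$. Then $|y_{-b}|\le(\pi b)^{-1/2}$ on $\mathbb R^+$. The function $S_b(x)=1+b\int_0^xy_b(u)u^{-1}du$ is positive, and $\mathcal LS_b(p)=p^{-1}e^{b\arctan(1/p)}$.*

*Proof.* For $y=y_{-b}$ and $V=1+b/x$, the function $y^2+y'^2/V$ has derivative $-V'y'^2/V^2\ge0$. By Theorem 7.2, its limit at infinity is $(1-e^{-\pi b})/(\pi b)$. This gives the first claim.

Integrating the equation gives $S_b=y_b'+\int_0^\cdot y_b$, so the formula for $\mathcal LS_b$ follows from (6.3).

For positivity we use the reflection argument of Makai [12]. Let $0=x_0<x_1<\cdots$ be the zeros of $y_b$, and now let $V=1-b/x$, which is increasing. Fix $j\ge1$. Put $y_\pm(\tau)=|y_b(x_j\pm\tau)|$ for $0<\tau<(x_j-x_{j-1})\wedge(x_{j+1}-x_j)$. The Wronskian $y_-'y_+-y_-y_+'$ vanishes at $0$, and its derivative is
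$$\big(V(x_j+\tau)-V(x_j-\tau)\big)y_-y_+\ge0.$$
So $y_-/y_+$ is nondecreasing, with limit $1$ at $0$. Hence $y_-\ge y_+$, which also forces $x_{j+1}-x_j\le x_j-x_{j-1}$.

Consequently the integrals of $|y_b(u)|/u$ over successive intervals $[x_{j-1},x_j]$ are nonincreasing. The sign of $y_b$ alternates on these intervals and is positive on the first. Thus $S_b\ge1$. □

**Lemma 6.3.** *Let $\lambda,s,\delta>0$, $f^\circ(x)=e^{-x}$ and $m_t=2(1+\delta)t^2/(\pi^2\lambda)$. There are $\lambda_0<\lambda$ and $C\ge1$ with the following property. For every large $t$, there are a density $g$ with mean at most $\lambda_0$ and real functions $d,v$ such that*
$$g\star d=f^\circ\star v,\qquad\|d\|=1,\qquad|d|\le Cf^\circ,\qquad|v|\le e^{-t}f^\circ,\qquad\sum_kk^sa_k^2(d)\le m_t^s.$$
*In particular, $\|g\star d\|\le e^{-t}$.*

*Proof.* **Step 1: construction.** Fix an integer $j\ge s/2$ and a number $\mu$ with $\lambda/(1+\delta)<\mu<\lambda$. Let $\beta\ge1$ be a constant, chosen in Step 3, such that $\lambda_0:=\mu+1/\beta<\lambda$. Set
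$$b=\frac2\pi(t+\log t),\qquad\Omega=\frac b\mu,\qquad p=\frac{\zeta+\beta}\Omega,$$
and
$$g(x)=c_ge^{-\beta x}S_b(\Omega x),\qquad\chi(x)=\Omega e^{-\beta x}y_{-b}(\Omega x),$$
where $c_g=\beta e^{-b\arctan(\Omega/\beta)}\le\beta e^{\beta\mu}e^{-\pi b/2}$. By (6.3) and Lemma 6.2,
$$\mathcal Lg(\zeta)=c_g\frac{e^{b\arctan(1/p)}}{\zeta+\beta},\qquad\mathcal L\chi(\zeta)=\frac{e^{-b\arctan(1/p)}}{1+p^2}.$$
Thus $g$ is a density, and its mean is $1/\beta+\mu/(1+\beta^2/\Omega^2)\le\lambda_0$. The exponentials cancel in the product of the two transforms. This gives $g\star\chi=f^\circ\star v^\circ$, with
$$v^\circ(x)=c_ge^{-\beta x}\big[\Omega\sin\Omega x-(\beta-1)(1-\cos\Omega x)\big].$$

We take $d=\chi/\|\chi\|$ and $v=v^\circ/\|\chi\|$. Step 2 shows that $\|\chi\|\asymp\sqrt t$. Lemma 6.2 then gives $|d|\le Cf^\circ$, and the last display gives $|v|\le Ct^{-1/2}e^{-t}f^\circ\le e^{-t}f^\circ$ for large $t$.

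**Step 2: the norm of $\chi$.** Parametrize the unit circle by $\zeta=i\Omega u$, so that $p=\eta+iu$ with $\eta=\beta/\Omega\to0$. By symmetry it suffices to consider $u\ge0$. From (2.1) and (6.3),
$$|A_\chi(z)|^2|dz|=\Omega\,\varpi(u)\,du,\qquad\varpi(u)=\frac1{|p^2+1|^2}\exp\Big(-\beta\mu\int_{u-1}^{u+1}\frac{dy}{\eta^2+y^2}\Big).$$
As $t\to\infty$, $\varpi(u)$ tends to $0$ for $u<1$, and to $(u^2-1)^{-2}e^{-2\beta\mu/(u^2-1)}$ for $u>1$.

For $u\le2$, put $\varrho=|p-i|$, which is at most $2$ for large $t$. On $[u-1,u-1+\varrho]$ we have $\eta^2+y^2\le4\varrho^2$. Hence
$$\varpi(u)\le\varrho^{-2}e^{-\beta\mu/(4\varrho)}\quad(u\le2),\qquad\varpi(u)\le(u^2-1)^{-2}\quad(u\ge2).\tag{6.4}$$
For $l\ge0$, define
$$J_l=\int_1^\infty\Big(\frac{u^2}{u^2-1}\Big)^{2l}\frac{e^{-2\beta\mu/(u^2-1)}}{(u^2-1)^2}\,du=\frac12\int_0^\infty(1+x)^{2l-1/2}x^{1/2}e^{-2\beta\mu x}dx.$$
Dominated convergence gives $\|\chi\|^2\sim\Omega J_0/\pi$.

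**Step 3: the coefficients of $\chi$.** Let $z_\pm$ correspond to $\zeta_\pm=-\beta\pm i\Omega$, so that $|z_\pm|>1$. By (2.1) and (6.3), $A_\chi$ is a constant multiple of $(1-z)B(z)$, where
$$B(z)=(1-z/z_+)^{-1-ib/2}(1-z/z_-)^{-1+ib/2}.$$
Put $\bar m=b\Omega/2$ and
$$U=\frac{b/2+j}{\bar m}\sum_\pm\frac1{|z-z_\pm|}=\frac{b/2+j}{\bar m}\sum_\pm\frac{|\zeta+1|\,|\zeta_\pm+1|}{2\Omega\,|p\mp i|}.$$
Leibniz's rule gives $|B^{(l)}|\le(\bar mU)^l|B|$ for $l\le j$. On the circle, $(\bar m|1-z|)^{-1}\le(1+u)/b$ for large $t$. Therefore
$$|A_\chi^{(j)}|\le\bar m^j\Big(U^j+jU^{j-1}\frac{1+u}b\Big)|A_\chi|.$$
We have $U\le C/\varrho$ for $u\le2$, $U\le C$ for $u\ge2$, and $U\to u^2/(u^2-1)$ for $u>1$. By (6.4), dominated convergence applies again and yields
$$\limsup_{t\to\infty}\frac{\|A_d^{(j)}\|^2}{\bar m^{2j}}\le\frac{J_j}{J_0}.$$

Now $\|A_d^{(j)}\|^2\ge\sum_k(k-j)_+^{2j}a_k^2(d)$ and $\sum_ka_k^2(d)=1$. The inequalities of Jensen and Minkowski give
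$$\Big(\sum_kk^sa_k^2(d)\Big)^{1/s}\le j+\|A_d^{(j)}\|^{1/j}\le(1+o(1))\Big(\frac{J_j}{J_0}\Big)^{1/(2j)}\frac{2t^2}{\pi^2\mu}.$$
The second expression for $J_l$ shows that $J_j/J_0\to1$ as $\beta\to\infty$. We choose $\beta$ so large that $(J_j/J_0)^{1/(2j)}\lambda/\mu<1+\delta$. □

#### 6.1.3. A pair with finitely many coefficients

**Lemma 6.4.** *Let $\lambda>0$, $1/2<\theta<1$ and $f^\circ(x)=\theta e^{-\theta x}$. For every large integer $t$, there are a Gamma density $g$ with mean $\lambda/2$, an integer $m\in[t,Ct^2]$, and functions $d\in\mathcal S_m$ and $v$ such that*
$$g\star d=f^\circ\star v,\qquad\|d\|\ge\theta/\sqrt{2m},\qquad|d|\le f^\circ,\qquad|v|\le e^{-t}f^\circ.$$

*Proof.* Let $g$ have shape $t+2$ and rate $\nu=2(t+2)/\lambda\ge1$. Put $\eta=1-\theta$, $\ell=\lceil e^2\nu/\eta\rceil$ and $m=\ell t$. Define
$$K(\omega)=\Big(\frac1\ell\sum_{k<\ell}\omega^k\Big)^t=\sum_{k<m}\pi_k\omega^k,\qquad d(x)=\theta e^{-x}\sum_{k<m}\pi_kL_k(2\eta x).$$
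Then $d\in\mathcal S_m$. The $\pi_k$ are nonnegative with sum $1$, and $|L_k(y)|\le e^{y/2}$, so $|d|\le f^\circ$. Also $\theta=d(0)\le\sqrt{2m}\,\|d\|$.

With $\omega=1-2\eta/(\zeta+1)$, we have $\mathcal Ld(\zeta)=\theta K(\omega)/(\zeta+1)$. Hence $g\star d=f^\circ\star v$, where
$$\mathcal Lv(\zeta)=\frac{\zeta+\theta}{\zeta+1}\Big(\frac\nu{\zeta+\nu}\Big)^{t+2}K(\omega).$$
This rational function has poles only at $-1$ and $-\nu$. On the line ${\rm Re}\,\zeta=-\theta$ we have $|\omega|=1$, so $|K(\omega)|\le(|\zeta+1|/(\ell\eta))^t$. On the same line, $|\zeta+\theta|\le|\zeta+1|\le|\zeta+\nu|$. Therefore $|\mathcal Lv(\zeta)|\le e^{-2t}\nu^2|\zeta+\nu|^{-2}$ there. Laplace inversion along this line gives
$$|v(x)|\le\frac{\nu^2e^{-2t}}{2(\nu-\theta)}e^{-\theta x},$$
which is at most $e^{-t}f^\circ(x)$ for large $t$. □

#### 6.1.4. From a pair to a lower bound

As in [15], the dependence on $n_0$ is obtained by moving a perturbation from the signal to the noise.

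**Lemma 6.5.** *Let $f^\circ(x)=\theta e^{-\theta x}$, and let $g$ be a density with mean at most $\lambda_0$. Suppose that*
$$g\star d=f^\circ\star v,\qquad|d|\le\kappa f^\circ,\qquad|v|\le\kappa wf^\circ,$$
*where $0<\kappa\le1/3$, $0<w\le1$ and $(1+3\kappa)(\lambda_0+w/\theta)\le\lambda$. Put $\bar d=d-f^\circ\int d$.*

*Then $f_\pm=f^\circ\pm\bar d$ are densities, $|\int d|\le\kappa w$, and every class $\mathcal F$ containing $f_\pm$ satisfies*
$$\mathcal R(\mathcal F,\lambda)\ge\|\bar d\|^2\big(1-\sqrt{18N\kappa^2w}\big).$$
*The same bound, with $N$ replaced by $n$, holds for one known noise density with mean at most $\lambda$.*

*Proof.* Integrating the convolution identity gives $I:=\int d=\int v$, so $|I|\le\kappa w$. Hence $|\bar d|\le2\kappa f^\circ$, and $f_\pm$ are densities. Put
$$\bar g=(1-w)g+wf^\circ,\qquad q=(1-w)v+wd-I\bar g,\qquad g_\pm=\bar g\mp q.$$
Then $\int q=0$, $\bar g\star\bar d=f^\circ\star q$, and $|q|\le2\kappa wf^\circ+\kappa w\bar g$. Consequently $|q|\le3\kappa\bar g$ and $\int|q|\le3\kappa w$. So $\bar g$ and $g_\pm$ are densities with mean at most $\lambda$, and
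$$H^2(g_+,g_-):=\int(\sqrt{g_+}-\sqrt{g_-})^2\le\int\frac{2q^2}{\bar g}\le18\kappa^2w.$$

- If $n\le n_0$, or if the noise is known, compare $(f_+,\bar g)$ with $(f_-,\bar g)$. The noise samples have the same law. The densities of $Z_1$ are $f^\circ\star g_\mp$, and convolution does not increase $H$.
- If $n_0<n$, compare $(f_+,g_+)$ with $(f_-,g_-)$. Under both, $Z_1$ has density $f^\circ\star\bar g-\bar d\star q$.

In each case the joint densities $p_\pm$ of the data satisfy $H^2(p_+,p_-)\le18N\kappa^2w$. Thus $\int p_+\wedge p_-\ge1-\sqrt{18N\kappa^2w}$, see [19, Section 2.4]. Finally, every estimator satisfies $\|T-f_+\|^2+\|T-f_-\|^2\ge2\|\bar d\|^2$. Integrating against $p_+\wedge p_-$ gives the result. □

### 6.2. Proofs of Results of Section 3

**Proof of Theorem 3.1.** Fix $\epsilon\in(0,1/2]$ and define $t$ by $2(1-3\epsilon^2)t^2=\pi^2\lambda m$. For $m$ large, depending only on $\epsilon$ and $\lambda$, Lemma 6.1 applies and $2e^{-2\epsilon^3t}\le1/(m+1)$. Then
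$$(m+1)\|\mathbf Px\|^2\le\|x\|^2+e^{2t}\|\mathbf G_Mx\|^2\le\|x\|^2+me^{2t}|\mathbf G_Mx|_m^2.$$
Subtracting $\|\mathbf Px\|^2$ and dividing by $m$, we obtain
$$\log\Delta_m^*(\lambda)\le2t=\pi\sqrt{2\lambda m/(1-3\epsilon^2)}.$$

Conversely, apply Lemma 6.3 with $s=1$ and $2t=\pi\sqrt{2\lambda m}/(1+\delta)$, so that $m_t=m/(1+\delta)$. Then $\|d-d_m\|^2\le1/(1+\delta)$, and (2.6) gives
$$\Delta_m(g)\ge\Big(\frac\delta{1+\delta}-\frac1m\Big)e^{2t}.$$
Since $\epsilon$ and $\delta$ are arbitrary, the theorem follows. □

**Proof of Corollary 3.2.** By (2.6), every admissible $\psi$ satisfies
$$\|\psi\|^2\le(1+1/m)m^{-s}+\Delta_m^*(\lambda)e^{-2t}.$$
Take $m=\lfloor2t^2/(\pi^2\lambda')\rfloor$ with $\lambda'>\lambda$. By Theorem 3.1 the last term is $O(e^{-ct})$, and we let $\lambda'\downarrow\lambda$. For the lower bound, take $\psi=m_t^{-s/2}d$ with $d$ from Lemma 6.3, and let $\delta\downarrow0$. □

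**Proof of Proposition 3.3.** The $k$th coordinate of $\hat h_M-\widehat{\mathbf G}_M\vec f_M$ is
$$\xi_k=\frac1n\sum_{i=1}^n\varphi_k(Z_i)-\frac1{n_0}\sum_{i=1}^{n_0}\int\varphi_k(x+Y_i')f(x)\,dx.$$
All summands are bounded by $\sqrt2$ and have mean $a_k(h)$. Theorem 7.3 gives $\mathbb P(|\xi_k|>\varepsilon_N)\le2e^{-N\varepsilon_N^2/8}=2N^{-4}$.

Next, $\gamma_{\hat g}$ is an average of $n_0$ i.i.d. functions with Hardy norm at most $1$ and mean $\gamma_g$. Hence
$$\mathbb E\|\gamma_{\hat g}-\gamma_g\|^2\le1/n_0.\tag{6.5}$$
Changing one $Y_i'$ changes this norm by at most $2/n_0$. By Theorem 7.3, the norm exceeds $N^{-1/2}+2\sqrt{\log N/N}$ with probability at most $N^{-2}$, and this level is below $\varepsilon_N$. Therefore the event
$$\mathcal E=\Big\{\max_{k<N^2}|\xi_k|\le\varepsilon_N,\ \|\gamma_{\hat g}-\gamma_g\|\le\varepsilon_N\Big\}$$
satisfies $\mathbb P(\mathcal E^c)\le3N^{-2}$.

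Let $y=\vec f_M-\hat x$. Since $\hat x$ minimizes the quadratic function $\Gamma_m$, definition (2.4) for the law $\hat g$ gives
$$\Gamma_m(\vec f_M)=\Gamma_m(\hat x)+\widehat\Delta_m|\widehat{\mathbf G}_My|_m^2+\frac1m\|\mathbf Qy\|^2\ge\|\mathbf Py\|^2.$$
As $|a_k(f)|\le\sqrt2$, the truncation in (2.7) can only reduce the error. Hence $\|\hat f_m-f_m\|^2\le\Gamma_m(\vec f_M)$. On $\mathcal E$ we have $|(\xi_k)_{k<M}|_m^2\le2m\varepsilon_N^2$ and $\widehat\Delta_m\le\overline\Delta_m$. Thus, on $\mathcal E$ and for all $m\le N$,
$$\|\hat f_m-f\|^2\le\Big(1+\frac1m\Big)\|f-f_m\|^2+\hat v_m^2,\qquad\hat v_m^2\le{\rm pen}(m).\tag{6.6}$$
On $\mathcal E^c$ we use $\|\hat f_m-f_m\|^2\le8m$. This proves (3.1).

Part (i) follows from $|\gamma_{g'}(0)-\gamma_g(0)|\le\|\gamma_{g'}-\gamma_g\|$.

For (ii), the operator norm of a triangular Toeplitz matrix is at most the $\ell^1$ norm of its first column. Therefore
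$$\|\mathbf G_m(g')-\mathbf G_m\|_{\rm op}\le\sqrt m\,\varepsilon_N\le\frac1{2\|\mathbf G_m^{-1}\|_{\rm op}}.$$
It follows that $\|\mathbf G_m(g')^{-1}\|_{\rm op}\le2\|\mathbf G_m^{-1}\|_{\rm op}$, and (2.5) concludes the proof. □

**Proof of Theorem 3.4.** Let $\lambda<\lambda'<\lambda''$ and $m=\lfloor\log^2N/(2\pi^2\lambda'')\rfloor$. By Proposition 3.3(i) and Theorem 3.1, uniformly over $\mathcal G(\lambda)$,
$${\rm pen}(m)\le N^{\sqrt{\lambda'/\lambda''}-1+o(1)}.$$
The right-hand side of (3.1) is thus at most $(1+o(1))Lm^{-s}$. Letting $\lambda''\downarrow\lambda$ gives the upper bound.

For the lower bound, take $g,d,v$ from Lemma 6.3 with $t=\log N$, and put $\tau^2=Lm_t^{-s}\to0$. For large $N$, Lemma 6.5 applies to $\tau d$ and $\tau v$, with $\theta=1$, $\kappa=C\tau$ and $w=1/N$. Since $f^\circ$ is proportional to $\varphi_0$,
$$\sum_{k\ge1}k^sa_k^2(f_\pm)=\tau^2\sum_{k\ge1}k^sa_k^2(d)\le L.$$
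The centred perturbation has norm at least $\tau(1-C/N)$, and $N\kappa^2w=\kappa^2\to0$. Hence $\mathcal R(W^s(L),\lambda)\ge(1-o(1))Lm_t^{-s}$. Let $\delta\downarrow0$. □

**Proof of Theorem 3.5.** Proposition 3.3(i) with $\lambda'=2\lambda$ and Theorem 3.1 give, for large $m\le N$,
$$\mathcal R\le2Le^{-\rho m^\alpha}+e^{C_1\sqrt m}\,\frac{\log N}N.$$
The upper bounds follow by taking $m=\lfloor(\log N/(2C_1))^2\rfloor$ in the first case and $m=\lceil(\log N/\rho)^{1/\alpha}\rceil$ in the second.

For the lower bounds, the density $f^\circ(x)=\theta e^{-\theta x}$ has coefficients $\sqrt2\,\theta(\theta-1)^k/(\theta+1)^{k+1}$. We can therefore fix $\theta\in(1/2,1)$ such that $f^\circ\in E^{\alpha,\rho}(L/16)$. Take $g,m,d,v$ from Lemma 6.4, and set
$$w=e^{-t},\qquad\kappa^2=\min\Big\{\frac L4e^{-\rho m^\alpha},\ \frac{e^t}{72N}\Big\}.$$
For large $t$, Lemma 6.5 applies to $\kappa d$ and $\kappa v$. As $d\in\mathcal S_m$ and $\|d\|\le1$,
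$$\Big(\sum_{k\ge1}e^{\rho k^\alpha}a_k^2(f_\pm)\Big)^{1/2}\le2\cdot\frac{\sqrt L}4+\kappa e^{\rho m^\alpha/2}\le\sqrt L.$$
The centred perturbation has norm at least $\kappa(\theta/\sqrt{2m}-e^{-t})\ge\kappa/(4\sqrt m)$. Hence
$$\mathcal R\ge\frac{\kappa^2}{32m}\ge\frac c{t^2}\min\Big\{e^{-C_2t^{2\alpha}},\ \frac{e^t}N\Big\}.$$
In the first case take $t=\lceil\log N\rceil$. In the second take $t=\lfloor c'(\log N)^{1/(2\alpha)}\rfloor$, with $c'$ so small that $C_2t^{2\alpha}+t\le\log N$. □

**Proof of Corollary 3.6.** Let $\lambda_i=2^{-i}\lambda$, $i\ge1$. By the proof of Theorem 3.4 and the last assertion of Lemma 6.5, we can choose $n_i\uparrow\infty$ and densities $g_i$ with mean at most $\lambda_i$ that have two properties. First, $u_{n_i}\le\lambda_i^s/i$. Second, the minimax risk with $n_i$ observations and known noise $g_i$ is at least $L\lambda_i^s(\log n_i)^{-2s}$.

Let $g$ be the law of the sum of independent variables with laws $g_i$. It has a density and mean at most $\lambda$. Observations with noise $g$ can be simulated from observations with noise $g_i$ by adding the other summands. Since the loss is convex, randomization does not lower the minimax risk. So the bound for $g_i$ holds for $g$ at sample size $n_i$, for every $i$. □

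**Proof of Proposition 3.7.** With $\nu=4/\lambda$, the mean of $g$ is at most $\lambda$ and
$$\mathcal Lg(\zeta)=\frac{(1+\zeta/\nu)^3+64}{65(1+\zeta/\nu)^4}.$$
The zeros are $-5\nu$ and $\nu(1\pm2\sqrt3\,i)$. None is on the imaginary axis, which gives the order of $|\mathcal Lg(iu)|$. Two have positive real part, so $\gamma_g$ vanishes in the disc.

Let $g'$ be any law whose symbol vanishes at a point $z_0$ with $|z_0|\le r<1$. Solve $\mathbf G_m(g')x=(1,0,\dots,0)$, and put $X(z)=\sum_{k<m}x_kz^k$. Then $\gamma_{g'}X=1+z^mR$ with $\|R\|\le\|x\|$. Evaluating at $z_0$ and using the Cauchy–Schwarz inequality, we get $1\le r^m\|x\|/\sqrt{1-r^2}$. Hence
$$\|\mathbf G_m(g')^{-1}\|_{\rm op}\ge\sqrt{1-r^2}\;r^{-m}.\tag{6.7}$$

Fix $r<1$ such that $\gamma_g$ has a zero in $|z|<r$ and none on $|z|=r$. Then (6.7) applies to $g$. By (6.5) and Rouché's theorem, it also applies to $\hat g$ with probability tending to $1$. On that event, for a suitable $C$, the indicator in (2.3) vanishes for all $m\ge m_0$. All the $\tilde f_m$ then lie in $\mathcal S_{m_0}$, which proves (3.2).

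Finally, take $d$ from Lemma 6.3 with $\delta=1$ and $t=\pi\sqrt{\lambda m_0}$. By Theorem 3.1, $\Delta^*_{m_0}(\lambda)e^{-2t}\to0$. So (2.6), applied with the noise of that lemma, gives $\|d-d_{m_0}\|^2\ge1/4$ for large $n_0$. With $\tau^2=Lm_t^{-s}$, the function $f=f^\circ+\tau(d-f^\circ\int d)$ is then a density in $W^s(L)$. It satisfies $\|f-f_{m_0}\|^2\ge\tau^2/4\ge cm_0^{-s}$. □

### 6.3. Proof of Theorem 4.1

Work on $\mathcal E$, and put $B_m=\sqrt2\,\|f-f_m\|$, which is nonincreasing in $m$. By (6.6), $\|\hat f_m-f\|\le B_m+\hat v_m$ for all $m\le N$. Hence $\widehat B(m)\le2B_m+\hat v_m$, and the definition of $\hat m$ gives
$$\widehat B(\hat m)+\hat v_{\hat m}\le2B_m+2\hat v_m.$$

- If $\hat m\ge m$, then $\|\hat f_{\hat m}-f\|\le B_m+\hat v_{\hat m}\le3B_m+2\hat v_m$.
- If $\hat m<m$, then $\|\hat f_{\hat m}-f\|\le\widehat B(\hat m)+\hat v_m+\|\hat f_m-f\|\le3B_m+4\hat v_m$.

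In both cases the Cauchy–Schwarz inequality yields
$$\|\hat f_{\hat m}-f\|^2\le34\big(\|f-f_m\|^2+{\rm pen}(m)\big).$$
On $\mathcal E^c$ the loss is at most $8N+\|f\|^2$, and $\mathbb P(\mathcal E^c)\le3N^{-2}$. This proves the oracle inequality.

On each of our classes $\|f\|^2\le2+L$. The last assertion follows by inserting the dimensions used in the proofs of Theorems 3.4 and 3.5. □

## 7. USEFUL RESULTS

**Theorem 7.1** ([17], Chapters 15 and 17).

(a) *If $\gamma$ is analytic in the unit disc and $\gamma(0)\ne0$, then the mean of $\log|\gamma|$ on each circle $|z|=r<1$ is at least $\log|\gamma(0)|$.*

(b) *For every bounded measurable real function $k$ on the unit circle, there is a bounded analytic function $\Phi$ in the disc such that $\log|\Phi|$ is the Poisson integral of $k$. Its boundary values satisfy $|\Phi|=e^k$ almost everywhere.*

**Theorem 7.2** ([1], Sections 14.1 and 14.5). *For real $b\ne0$, the equation $xy''+(x-b)y=0$ has an entire solution $y_b$ with $y_b(0)=0$ and $y_b'(0)=1$. It is a multiple of the regular Coulomb wave function $F_0(b/2,\cdot)$. As $x\to+\infty$,*
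$$y_b(x)=\sigma_b\sin\phi(x)+o(1),\qquad y_b'(x)=\sigma_b\cos\phi(x)+o(1),$$
*where $\sigma_b^2=(e^{\pi b}-1)/(\pi b)$ and $\phi(x)=x-\frac b2\log x+{\rm const}$.*

**Theorem 7.3** (bounded differences, [13]). *Let $V$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable is changed. Then, for $u>0$,*
$$\mathbb P(V-\mathbb EV>u)\le\exp\Big(-2u^2\Big/\sum_ic_i^2\Big).$$
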